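# Lexicographic Generalized Homogeneous Templates for Semialgebraic Invariant Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Kinoshita and Suenaga showed that an equational invariant of a dimensionally consistent program splits into *generalized homogeneous* (GH) ones, which need smaller templates. They left open whether the idea extends to inequalities, and whether their restricted algorithm is complete.

We extend their result to semialgebraic invariants. Consider a dimensionally consistent real program whose initial and error conditions are GH. If a Boolean combination of polynomial equations and inequalities is an inductive invariant proving it safe, then so is a Boolean combination built from the homogeneous components of the same polynomials. The degree therefore does not grow. The components are combined lexicographically; conjunctions of GH constraints can fail at every degree. Preservation of the degree extends to connected triangular Lie groups of affine symmetries, and it fails for a suitable linear action of every other connected Lie group of affine maps.

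For the same class of programs, we replace the sum-of-squares search for a barrier polynomial with fixed rates by one smaller semidefinite problem per generalized degree. Given an exact solver, this procedure succeeds whenever the unrestricted search does, with the same degree bounds. Finally, we show that the restricted equational algorithm of Kojima et al. is complete for programs without conditionals and can be incomplete with a single conditional.

## 1 Introduction

This paper studies the *safety problem*: given a program with initial states and error states, prove that no execution leads from the former to the latter. The usual proof is an *inductive invariant*. A template-based method [16] looks for one by fixing polynomials with unknown coefficients and solving constraints on them. A template of degree $d$ in $n$ variables has $\binom{n+d}{d}$ coefficients, which limits the degrees that can be tried.

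Kojima, Kinoshita and Suenaga [9] reduce this number by dimensional analysis. Each variable receives a *generalized degree* (g-degree), such as $L$ for a length or $LT^{-1}$ for a velocity. A polynomial is *generalized homogeneous* (GH) if its monomials share one g-degree. Their main result concerns programs that are consistent with the g-degrees: if $p=0$ is an invariant, then so is $p_\tau=0$ for each homogeneous component $p_\tau$ of $p$. They pose the extension to inequalities as an open problem [9, Section 8]. The following example shows the difficulty.

```
1: (u, v, w) := (0, 0, 0);
2: while * do
3:     read y1, y2, y3 with y3 ≥ 0;
4:     (u, v, w) := (u + y1², v + y1·y2 − y3, w + y2²)
```

**Fig. 1.** Program $c_{mom}$. It accumulates the second moments of lengths $y_1$ and times $y_2$, and may lose an amount $y_3$ of the mixed moment.

**Example 1.** In $c_{mom}$, the variables $u,v,w$ have g-degrees $L^2,LT,T^2$. Call a state an error if $u=0$, $w=0$ and $v>0$. The inequality $u-2v+w\ge0$ holds initially and excludes the errors. It is inductive, because an iteration adds $(y_1-y_2)^2+2y_3$ to its left-hand side. Yet its component $-2v\ge0$ is not an invariant. We shall see that no conjunction of GH constraints, of any degree, proves this program safe.

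The components do give a proof if they are consulted in order, each one only when the earlier ones vanish:

$$u>0\ \lor\ \bigl(u=0\land(-2v>0\ \lor\ (-2v=0\land w\ge0))\bigr).\tag{1}$$

Our main result, Theorem 1, states that this construction works for every consistent program with GH initial and error conditions, and for every semialgebraic inductive invariant that proves it safe. It introduces no new variable and no new monomial. Applied to an equation, it gives back the splitting of [9]. Theorem 2 shows that the disjunctions and the number of g-degrees cannot be avoided in general. Theorem 3 extends the preservation of degree from scalings to connected triangular groups, and shows that triangularity is needed.

The construction also yields smaller constraint problems. For a barrier polynomial with fixed rates and sum-of-squares certificates, the components can be found one g-degree at a time, without backtracking and without raising a degree bound (Theorems 4 and 5). Theorem 6 answers a second open question [9, Section 6.2] in the negative: the GH algorithm for equations is not complete relative to the unrestricted one.

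Sections 2 and 3 fix notation and the language. Section 4 introduces GH assertions, and Section 5 proves the main result. Section 6 treats the algorithms, Section 7 reviews related work, and Section 8 concludes. The proof of Theorem 3 is in the appendix.

## 2 Preliminaries

Polynomials have real coefficients. A *power product* is a product of variables, and $\langle G\rangle$ is the ideal generated by $G$. An *atom* has the form $p\bowtie0$, where ${\bowtie}\in\{=,\ne,>,\ge,<,\le\}$. An *assertion* is a finite Boolean combination of atoms. Its *degree* is the largest degree of its polynomials. We write $s\models\varphi$ if $\varphi$ holds at the point $s$.

The *lexicographic sign* of a finite sequence of reals is the sign of its first nonzero entry, or $0$ if there is none. The sequences of nonnegative lexicographic sign are closed under addition and under multiplication by nonnegative reals. We write $(p_1,\dots,p_k)\bowtie_{\rm lex}0$ for the assertion that the lexicographic sign of the values of $p_1,\dots,p_k$ is $\bowtie0$. As in (1), it can be written with at most $2k$ atoms.

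We use two standard facts about real symmetric positive semidefinite (PSD) matrices.

- **(P1)** If $Q$ is PSD and $z^\top Qz=0$, then $Qz=0$.
- **(P2)** The range of a sum of PSD matrices is the sum of their ranges.

## 3 Language

Fix state variables $x=(x_1,\dots,x_n)$ and a tuple $y$ of input variables. A *state* is a point of $\mathbb R^n$. A *program* $c$ has finitely many locations and finitely many edges $e=(l,\theta,F,l')$. The guard $\theta$ is a conjunction of atoms over $x,y$, and $F=(F_1,\dots,F_n)$ is a tuple of polynomials over $x,y$. We write $s\to_e s'$ if some input $\eta$ satisfies $(s,\eta)\models\theta$ and $s'=F(s,\eta)$.

A *specification* consists of finitely many *initial pairs* and *error pairs* $(l,\theta)$, where $\theta$ is a conjunction of atoms over $x$. Disjunctions are expressed by using several edges or pairs. The while programs of [9] become programs in this sense by taking their control-flow graphs. The program $c_{mom}$ has one location and one edge.

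For a relation $R$ on states, $\{\varphi\}\,R\,\{\psi\}$ means that $s\models\varphi$ and $s\mathrel Rs'$ imply $s'\models\psi$.

**Definition 1.** A family of assertions $(\varphi_l)$ over $x$, indexed by locations, is a *safe inductive invariant* if:

1. $\theta$ implies $\varphi_l$ for every initial pair $(l,\theta)$;
2. $\{\varphi_l\}\to_e\{\varphi_{l'}\}$ holds for every edge $e$ from $l$ to $l'$;
3. $\theta$ implies $\neg\varphi_l$ for every error pair $(l,\theta)$.

## 4 Generalized homogeneous assertions

### 4.1 Definition

We take g-degrees and GH polynomials from [9]. Let $\mathbf{GDeg}$ be the free Abelian group on base degrees $B_1,\dots,B_r$, written multiplicatively. An assignment $\Gamma$ gives a g-degree to each state and input variable. It extends multiplicatively to a map $\mathbf{gdeg}$ on power products.

A polynomial is *GH of g-degree $\tau$* if all its power products have g-degree $\tau$. The zero polynomial is GH of every g-degree. Every $p$ decomposes uniquely as $\sum_\tau p_\tau$, where the *homogeneous component* $p_\tau$ is GH of g-degree $\tau$.

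**Definition 2.** An assertion or a specification is *GH* if all its polynomials are GH, possibly of different g-degrees. We say that $c$ is *consistent* with $\Gamma$, written $\Gamma\vdash c$, if on every edge the guard is GH and each $F_i$ is GH of g-degree $\Gamma(x_i)$.

For while programs this is the typing judgment of [9], and a suitable $\Gamma$ is found by dimension type inference [7].

A *scaling* is a homomorphism $\chi:\mathbf{GDeg}\to\mathbb R_{>0}$. It acts on states and inputs by multiplying the value of each variable $z$ by $\chi(\Gamma(z))$. Hence

$$p(\chi\cdot s)=\sum_\tau\chi(\tau)\,p_\tau(s).\tag{2}$$

A relation $R$ is *scale-invariant* if $s\mathrel Rs'$ implies $(\chi\cdot s)\mathrel R(\chi\cdot s')$ for every scaling $\chi$. The next lemma is the usual invariance of well-typed programs under a change of units [8].

**Lemma 1.** If $\Gamma\vdash c$, then each relation $\to_e$ is scale-invariant. So is the reachability relation between any two locations.

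*Proof.* Let $\eta$ witness $s\to_es'$. By (2), a scaling preserves the sign of a GH polynomial, so $(\chi\cdot s,\chi\cdot\eta)$ satisfies the guard. Again by (2), $F_i(\chi\cdot s,\chi\cdot\eta)=\chi(\Gamma(x_i))F_i(s,\eta)$. Thus $\chi\cdot s\to_e\chi\cdot s'$. The identity relation is scale-invariant, and so are compositions and unions of scale-invariant relations. ∎

### 4.2 Lexicographic translation

Order g-degrees by comparing their exponent vectors lexicographically. This total order $\succ$ is compatible with multiplication.

**Definition 3.** The assertion $\varphi^\Gamma$ is obtained from $\varphi$ by replacing each atom $p\bowtie0$ with

$$(p_{\tau_1},\dots,p_{\tau_k})\bowtie_{\rm lex}0,$$

where $\tau_1\succ\dots\succ\tau_k$ are the g-degrees of the nonzero components of $p$.

The assertion $\varphi^\Gamma$ is GH. It has the same degree and the same monomials as $\varphi$, and its size is linear in that of $\varphi$ when polynomials are written as sums of monomials. If $\varphi$ is already GH, then $\varphi^\Gamma$ is equivalent to $\varphi$. With $(B_1,B_2)=(L,T)$, assertion (1) is $(u-2v+w\ge0)^\Gamma$.

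The translation describes what $\varphi$ says after an extreme change of units.

**Lemma 2.** Let $\Phi$ be a finite set of assertions. There are scalings $\chi_t$, for $t>0$, with the following property. For every state $s$ there is a $t_0$ such that, for all $t\ge t_0$ and all $\varphi\in\Phi$,

$$s\models\varphi^\Gamma\iff\chi_t\cdot s\models\varphi.$$

*Proof.* Let $\Delta$ be the finite set of g-degrees of the monomials in $\Phi$. Take an integer $M\ge2$ greater than twice the absolute value of every exponent occurring in $\Delta$. Define

$$\omega(B_1^{k_1}\cdots B_r^{k_r})=\sum_i k_iM^{r-i},\qquad\chi_t(\tau)=t^{\omega(\tau)}.$$

Suppose that $\tau\succ\tau'$ lie in $\Delta$ and first differ at position $i$. Then

$$\omega(\tau)-\omega(\tau')\ \ge\ M^{r-i}-(M-1)\sum_{j>i}M^{r-j}\ =\ 1.$$

For a polynomial $p$ of $\Phi$, equation (2) gives $p(\chi_t\cdot s)=\sum_\tau t^{\omega(\tau)}p_\tau(s)$. For large $t$, its sign is therefore the lexicographic sign of the components of $p$ at $s$. Choose a $t_0$ that works for the finitely many atoms of $\Phi$. The equivalence then holds for the atoms, and hence for their Boolean combinations. ∎

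## 5 Invariants restricted to GH assertions

### 5.1 Completeness

**Theorem 1 (Completeness of GH assertions).**

1. If $R$ is scale-invariant and $\{\varphi\}\,R\,\{\psi\}$ holds, then $\{\varphi^\Gamma\}\,R\,\{\psi^\Gamma\}$ holds.
2. Suppose that $\Gamma\vdash c$ and that the specification is GH. If $(\varphi_l)$ is a safe inductive invariant, then so is $(\varphi_l^\Gamma)$. In particular, a safe inductive invariant of degree at most $d$ exists if and only if a GH one of degree at most $d$ exists.

*Proof.* (1) Take $\chi_t$ from Lemma 2 for $\Phi=\{\varphi,\psi\}$. Let $s\models\varphi^\Gamma$ and $s\mathrel Rs'$, and choose $t$ large enough for both $s$ and $s'$. Then $\chi_t\cdot s\models\varphi$ and $(\chi_t\cdot s)\mathrel R(\chi_t\cdot s')$. It follows that $\chi_t\cdot s'\models\psi$, so $s'\models\psi^\Gamma$.

(2) Condition 2 of Definition 1 follows from part (1) and Lemma 1. Taking the identity for $R$ shows that the translation preserves valid implications. It also commutes with negation and leaves the GH assertions of the specification unchanged up to equivalence. This gives conditions 1 and 3. ∎

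To recover the splitting of equations, let $R$ be the input-output relation of $c$, let $\varphi$ be *true*, and let $\psi$ be $p=0$. Then $\psi^\Gamma$ is $\bigwedge_\tau p_\tau=0$. Kojima et al. derive this splitting for postconditions established by the abstract semantics of [3]. Theorem 1 needs only that the postcondition is true.

*Remark 1.* The proof works over any ordered field. If all atoms use $=$ or $\ne$, it works over any infinite field, with "all but finitely many nonzero $t$" in place of "large $t$".

*Remark 2.* Part (1) also covers continuous evolution. Consider $\dot x_i=f_i(x)$, where each $f_i$ is GH of g-degree $\Gamma(x_i)\kappa$ for a common $\kappa$. If $s(t)$ is a solution, then so is $\chi\cdot s(\chi(\kappa)t)$. Reachability along solutions within a GH domain is therefore scale-invariant.

### 5.2 Necessity of the lexicographic form

**Theorem 2.**

1. For $c_{mom}$ with the specification of Example 1, no conjunction of GH atoms is a safe inductive invariant, whatever its degree.
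2. For every $k\ge1$, there is a consistent program with a GH specification for which one linear atom is a safe inductive invariant, while every GH safe inductive invariant uses polynomials of at least $k$ different g-degrees. The translation of that atom uses exactly $k$.

*Proof.* (1) One iteration reaches every point of

$$U=\{(u,v,w)\mid u\ge0,\ w\ge0,\ v\le\sqrt{uw}\}.$$

We show that a GH atom $q\bowtie0$ that holds on $U$ also holds at the error state $(0,1,0)$. The power product $u^iv^jw^h$ has g-degree $L^{2i+j}T^{j+2h}$. All exponents of $v$ in $q$ thus have the same parity.

If $q$ is even in $v$, which includes $q=0$, then $q(0,1,0)=q(0,-1,0)$. The claim follows because $(0,-1,0)\in U$.

Otherwise $q$ is nonzero and odd in $v$. It vanishes at the origin, which lies in $U$. It also takes both strict signs on $\{u>0,\ w>0,\ v^2<uw\}$, a nonempty open subset of $U$ that is symmetric in $v$. No relation $\bowtie$ admits all three signs, so this case cannot occur.

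(2) Take one location, no edges, and $\Gamma(x_i)=B_i$ for $i\le k$. The initial states are the points of the $k$ positive half-axes, and the only error state is the origin. Then $x_1+\dots+x_k>0$ is a safe inductive invariant. Every nonzero GH polynomial is a monomial. To distinguish the $i$-th unit vector from the origin, an assertion needs a nonzero multiple of $x_i^j$ for some $j\ge1$. These $k$ monomials have different g-degrees. ∎

### 5.3 Symmetries other than scalings

Programs can also be invariant under translations or shears, which g-degrees do not record. Say that a group acting on states *preserves* a program and its specification if it preserves each $\to_e$, and the sets of initial and error states at each location. A group of affine maps is *triangular* if its linear parts are upper triangular in a common real basis.

**Theorem 3.** Let $\mathcal G$ be a connected Lie subgroup of the affine group of $\mathbb R^n$.

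1. Suppose that $\mathcal G$ is triangular and preserves a program and its specification. If there is a safe inductive invariant of degree at most $d$, then there is one of degree at most $d$ whose assertions define $\mathcal G$-invariant sets.
2. Suppose that $\mathcal G$ is not triangular. Then some finite-dimensional linear action of $\mathcal G$ preserves a program and a specification for which the conclusion of part (1) fails with $d=1$.

## 6 Template-based algorithm

Theorem 1 preserves the number of coefficients but does not reduce it. This section shows that, for the usual convex formulation of inequality synthesis, the coefficients of different g-degrees can be found in separate problems. In Sections 6.1 and 6.2 we assume that $\Gamma\vdash c$ and that the specification is GH.

### 6.1 The unrestricted sum-of-squares method

The barrier method [14, 10] looks for an invariant $p_l\ge0$ at each location. Fix a real *rate* $\lambda_e\ge0$ for each edge. There is one *condition* $j$ for each initial pair, edge and error pair. Its domain $S_j$ is the set defined by the corresponding $\theta$. For $\mathbf p=(p_l)$, put

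$$\Lambda_j(\mathbf p)=\begin{cases}p_l&\text{for an initial pair }(l,\theta),\\ p_{l'}\circ F-\lambda_ep_l&\text{for an edge }e=(l,\theta,F,l'),\\ -p_l&\text{for an error pair }(l,\theta).\end{cases}$$

Polynomials attached to an edge condition are over $x,y$. The others are over $x$.

For each $j$, fix finite sets $\mathcal F_j\ni1$ and $\mathcal H_j$ of nonzero GH polynomials that are, respectively, nonnegative and zero on $S_j$. For each error condition, also fix some $g_j\in\mathcal F_j$ that is positive on $S_j$. The customary choices are the equations of $\theta$ for $\mathcal H_j$ and products of its inequalities for $\mathcal F_j$. These are automatically GH.

**Definition 4.** A *$(d,D)$-certificate* consists of a family $\mathbf p$ of degree at most $d$ and, for every $j$, an identity

$$\Lambda_j(\mathbf p)=\sum_i r_i^2f_i+\sum_{h\in\mathcal H_j}\mu_hh.\tag{3}$$

Here $r_i$ and $\mu_h$ are arbitrary polynomials, the $f_i\in\mathcal F_j$ may repeat, and every summand has degree at most $D$. For an error condition, some summand must have $f_i=g_j$ and a nonzero constant $r_i$.

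A certificate proves that $(p_l\ge0)$ is a safe inductive invariant. Finding one is a semidefinite feasibility problem. By Theorem 2(1), merely requiring each $p_l$ to be GH would lose completeness.

### 6.2 Restriction to GH templates

Our algorithm visits the g-degrees in decreasing order. For each condition it maintains a set $H_j$ of GH polynomials. These vanish at every point of $S_j$ that the earlier stages have left undecided.

For a g-degree $\tau$ and $f\in\mathcal F_j$, let $\mathbf m_{j,f,\tau}$ be the column vector of power products $m$ with $\mathbf{gdeg}(m^2f)=\tau$ and $\deg(m^2f)\le D$. Its entries have a common g-degree, since $\mathbf{GDeg}$ is torsion-free. The problem $P_\tau(H)$ asks for

$$\Lambda_j(\mathbf q)=\sum_{f\in\mathcal F_j}\bigl(\mathbf m_{j,f,\tau}^\top Q_{j,f}\,\mathbf m_{j,f,\tau}\bigr)f+\sum_{h\in H_j}\mu_{j,h}h\qquad\text{for all }j.\tag{4}$$

Its unknowns are:

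- GH polynomials $q_l$ of g-degree $\tau$ and degree at most $d$;
- PSD matrices $Q_{j,f}$;
- GH polynomials $\mu_{j,h}$ such that $\mu_{j,h}h$ has g-degree $\tau$ and degree at most $D$.

Zero is always a solution, and a sum of solutions is a solution.

> **Algorithm 1.** $\mathrm{LexInf}(c,d,D,\Gamma)$
>
> 1. Set $H_j:=\mathcal H_j$ for every $j$.
> 2. For each g-degree $\tau$ of a power product over $x,y$ of degree at most $D$, in decreasing order:
>    - (a) Take a solution $(\mathbf q_\tau,Q,\mu)$ of $P_\tau(H)$ that maximizes $\sum_{j,f}\operatorname{rank}Q_{j,f}$.
>    - (b) For all $j$ and $f\in\mathcal F_j$, add the nonzero entries of $f\cdot Q_{j,f}\,\mathbf m_{j,f,\tau}$ to $H_j$.
> 3. If $g_j$ lies in the linear span of $H_j$ for every error condition $j$, return the assertions $\varphi_l:=\bigl((q_{\tau,l})_\tau\ge_{\rm lex}0\bigr)$. Otherwise fail.

We assume that step 2(a) is carried out exactly. For real algebraic data, a decision procedure for the reals can do this. We make no claim about floating-point solvers.

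**Example 2.** Take $c_{mom}$ with $d=1$, $D=2$ and rate $1$. The initial condition has $\mathcal H=\{u,v,w\}$, and the edge has $\mathcal F=\{1,y_3\}$. The error condition has $\mathcal F=\{1,v\}$, $\mathcal H=\{u,w\}$ and $g=v$.

At stage $L^2$, the polynomial $q=u$ gives a solution in which the edge contributes the square $y_1^2$. The edge thus acquires the equation $y_1=0$. At stage $LT$, this equation makes $q=-2v$ feasible, because the edge contributes $2\cdot y_3+(-2y_2)\cdot y_1$. The error condition contributes $2\cdot v$, so the test in step 3 succeeds.

**Theorem 4 (Soundness).** Suppose that $\Gamma\vdash c$ and that the specification is GH. Any family returned by LexInf is a GH safe inductive invariant of degree at most $d$.

*Proof.* Fix $j$ and a point $s\in S_j$, and put $a_\tau=\Lambda_j(\mathbf q_\tau)(s)$. Initially, every member of $H_j$ vanishes at $s$. Suppose that this still holds at the start of stage $\tau$. Then (4) expresses $a_\tau$ as a sum of nonnegative terms, so $a_\tau\ge0$.

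If $a_\tau=0$, each of these terms is zero. By (P1), for each $f$ either $f(s)=0$ or $Q_{j,f}\,\mathbf m_{j,f,\tau}(s)=0$. The polynomials added in step 2(b) then vanish at $s$ as well. By induction, $(a_\tau)_\tau$ has nonnegative lexicographic sign. If that sign is zero, every member of the final $H_j$ vanishes at $s$.

For an initial pair, this says that $s\models\varphi_l$. For an edge, the values of $(q_{\tau,l'})_\tau$ after the step equal $(a_\tau)_\tau$ plus $\lambda_e$ times the values of $(q_{\tau,l})_\tau$ before it. A nonnegative lexicographic sign is therefore preserved. For an error pair, the sign of $(a_\tau)_\tau$ cannot be zero, because $g_j(s)>0$ and $g_j$ lies in the span of $H_j$. It is thus positive, which means that $s\not\models\varphi_l$. ∎

**Theorem 5 (Completeness).** Suppose that $\Gamma\vdash c$ and that the specification is GH. If a $(d,D)$-certificate exists, then $\mathrm{LexInf}(c,d,D,\Gamma)$ succeeds with the same $\lambda_e,\mathcal F_j,\mathcal H_j,g_j$, whichever maximizers are chosen in step 2(a).

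*Proof.* Fix a certificate. We prove the following statement by induction on the stages.

> $(*_\tau)$ Let $r^2f$ be a summand of the $j$-th identity (3), and let $r_\alpha$ be a nonzero component of $r$ with $\alpha^2\,\mathbf{gdeg}(f)=\tau$. Then $r_\alpha$ is a linear combination of the entries of $Q_{j,f}\,\mathbf m_{j,f,\tau}$, where $Q$ is the choice made at stage $\tau$.

Every nonzero component $r_\alpha$ is covered by some stage, because $r_\alpha^2f$ is a nonzero GH polynomial of degree at most $D$.

We first construct a solution of $P_\tau(H)$ from the $\tau$-components of (3). Since $\Gamma\vdash c$, substitution of $F$ preserves g-degrees. The left-hand side therefore gives $\Lambda_j(\mathbf p_\tau)$. A summand $\mu_hh$ gives a multiple of $h$ of the kind allowed in (4). A summand $r^2f$ gives

$$\sum_{\alpha^2\mathbf{gdeg}(f)=\tau}r_\alpha^2f\ +\sum_{\substack{\alpha\succ\beta\\ \alpha\beta\,\mathbf{gdeg}(f)=\tau}}2r_\alpha r_\beta f.\tag{5}$$

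Consider a nonzero term of the second sum. Put $\tau'=\alpha^2\,\mathbf{gdeg}(f)$. Since $\alpha\succ\beta$, we have $\tau'\succ\tau$, so stage $\tau'$ has already been executed. By $(*_{\tau'})$, we can write $r_\alpha=\sum_\nu z_\nu b_\nu$ with real $z_\nu$, where each $b_\nu f$ belongs to the current $H_j$. Each $b_\nu$ has g-degree $\alpha$ and satisfies $2\deg b_\nu+\deg f\le D$.

We also have $2\deg r_\beta+\deg f\le D$. Hence $r_\beta b_\nu f$ has degree at most $D$ and g-degree $\tau$. Consequently,

$$2r_\alpha r_\beta f=\sum_\nu(2z_\nu r_\beta)(b_\nu f)$$

is an allowed contribution to the last sum of (4).

The first sum of (5) has at most one term. For that term, write $r_\alpha=\xi^\top\mathbf m_{j,f,\tau}$ with a real vector $\xi$. Let $Q^*_{j,f}$ be the sum of the matrices $\xi\xi^\top$ over all summands with this $j$ and $f$. We have obtained a solution of $P_\tau(H)$ with $\mathbf q=\mathbf p_\tau$ and PSD matrices $Q^*_{j,f}$.

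Adding it to the solution chosen by the algorithm gives another solution. By (P2), no rank decreases. By maximality, no rank increases either. The range of each $Q^*_{j,f}$ is therefore contained in that of $Q_{j,f}$. By (P2) again, each $\xi$ equals $Q_{j,f}z$ for some vector $z$. Thus $r_\alpha=z^\top Q_{j,f}\,\mathbf m_{j,f,\tau}$, which proves $(*_\tau)$.

Finally, each error condition has a summand $r^2g_j$ in which $r$ is a nonzero constant. Statement $(*_\tau)$ for $\tau=\mathbf{gdeg}(g_j)$ puts $rg_j$, and hence $g_j$, in the span of $H_j$. ∎

**Template size.** Consider $N$ variables whose g-degrees generate a group of rank $\rho$. Choose $\rho$ of them with independent g-degrees. In a power product of g-degree $\tau$, their exponents are determined by the remaining exponents. At most $\binom{N-\rho+k}{k}$ of the $\binom{N+k}{k}$ power products of degree at most $k$ therefore have g-degree $\tau$.

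With $k=d$, this bounds the size of each template $q_l$ in a stage. With $k=\lfloor D/2\rfloor$, it bounds the order of each matrix. Both are at most as large as in an unrestricted problem with $\rho$ fewer variables. Moreover, as $\tau$ varies, the vectors $\mathbf m_{j,f,\tau}$ partition the monomial basis of the unrestricted problem. All stages together use only the diagonal blocks of its matrices.

### 6.3 The GH algorithm for equations

We recall the algorithm $\mathrm{InvInf}(c,d)$ of Cachera et al. [3], in the form given in [9]. It starts from $G=\{g\}$, where $g$ is the general template of degree $d$, and passes $G$ backward through a while program.

- An assignment acts on $G$ by substitution, and **skip** leaves $G$ unchanged.
- The command **if** $p=0$ **then** $c_1$ **else** $c_2$ yields $p\cdot G_2\cup\{f-q_fp\mid f\in G_1\}$. Here $G_i$ is the result for $c_i$, and $q_f$ is a fresh template of degree $\deg f-\deg p$.
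- A loop leaves $G$ unchanged and imposes $\langle G\rangle=\langle G_1\rangle$, where $G_1$ is the result for its body.

Every polynomial that reaches the entry must be zero. The output is the value of $g$ under a solution of all constraints. The restricted algorithm $\mathrm{InvInf}^{\tt H}(c,d,\Gamma,\tau)$ requires $g$ to be GH of g-degree $\tau$, and $q_f$ to be GH of g-degree $\mathbf{gdeg}(f)\,\mathbf{gdeg}(p)^{-1}$.

Let $c_0$ be the following program over five scalar variables.

```
x := 0; y := 0;
while a ≠ 0 do (x := x + a·z·y; y := y + b·z·x; a := 0);
while b ≠ 0 do (a := 0; b := 0);
if z = 0 then skip else y := −y
```

Its most general consistent assignment $\Gamma_0$ gives independent g-degrees $X,Y,Z$ to $x,y,z$. It gives $XY^{-1}Z^{-1}$ to $a$ and $YX^{-1}Z^{-1}$ to $b$.

**Theorem 6.**

1. Suppose that $\Gamma\vdash c$ and that $c$ has no conditional. If $\mathrm{InvInf}(c,d)$ can return $g$, then $\mathrm{InvInf}^{\tt H}(c,d,\Gamma,\tau)$ can return $g_\tau$.
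2. $\mathrm{InvInf}(c_0,1)$ can return $x+y$, whereas $\mathrm{InvInf}^{\tt H}(c_0,d,\Gamma_0,\tau)$ returns only $0$, for every $d$ and $\tau$.

*Proof.* (1) Every $G$ is a singleton $\{f\}$, obtained from $g$ by a substitution that preserves g-degrees. A loop constraint has the form $\langle f\rangle=\langle\psi(f)\rangle$ for another such substitution $\psi$. It holds exactly when $\psi(f)=\kappa f$ for a nonzero constant $\kappa$. This equation passes to $\tau$-components, and so does the constraint at the entry.

(2) The conditional yields $G=\{z\cdot g[y:=-y],\ g-qz\}$. Put $I=\langle G\rangle$. Let $\psi$ perform the substitutions $a:=0$, then $y:=y+bzx$, then $x:=x+azy$. The constraints are

$$\text{(i) } I=\langle G[a:=0,b:=0]\rangle,\qquad\text{(ii) } I=\langle\psi(G)\rangle,\qquad\text{(iii) } I\subseteq\langle x,y\rangle.$$

Take $g=x+y$ and $q=0$. Constraints (i) and (iii) hold, and $a:=0$ fixes $G$. The ideal $I=\langle z(x-y),x+y\rangle$ contains $zx$ and $zy$. Each of the other two substitutions is a ring automorphism that, like its inverse, is the identity modulo $I$. Both therefore map $I$ onto $I$, which proves (ii).

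Now take any solution of the restricted constraints. At most one power product $m_0$ over $x,y,z$ has g-degree $\tau$. The members of $G[a:=0,b:=0]$ are scalar multiples of $zm_0$ and $m_0$, or are zero if $m_0$ does not exist. By (i), either $I=0$ or $I=\langle m\rangle$ for some $m=x^iy^jz^k$.

In the latter case, (ii) gives $\langle m\rangle=\langle\psi(m)\rangle$, so $m$ and $\psi(m)$ have the same degree. But

$$\psi(m)=(x+azy)^i\,\bigl(y+bz(x+azy)\bigr)^j\,z^k$$

has degree $3i+5j+k$. Thus $i=j=0$, which contradicts (iii). Hence $I=0$. In particular $z\cdot g[y:=-y]=0$, so $g=0$. ∎

The equations $x=0$ and $y=0$ are true postconditions of $c_0$, as Theorem 1 requires. The first loop preserves them only jointly, and the restricted algorithm cannot express their conjunction.

## 7 Related work

The closest work is that of Kojima et al. [9], from which we take GH polynomials, consistency, and the two questions answered here. Its journal version also states the finding for equations. For inequalities, they suggested starting from a homogeneous Positivstellensatz [6], which concerns certificates for constraints that are already homogeneous. Our problem also requires making the unknown invariant homogeneous, and our proofs do not use that theorem. The homogenization used by Wu et al. [17] has a different purpose: it reduces barrier synthesis on unbounded domains to a bounded problem.

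Reading a sign at infinity from the first nonzero coefficient is classical. Liu et al. [11] use a similar device with successive Lie derivatives to check continuous invariants. The iterated limit in Theorem 3(1) is a concrete form of the invariant type on a torsion-free group constructed by Conversano and Pillay [4, Proposition 4.7]. What we add is its use to transform inductive invariants with control of their degree, and the converse in Theorem 3(2).

Gatermann and Parrilo [5] block-diagonalize sum-of-squares problems by averaging over a finite group. Scalings form a noncompact group, and Theorem 2(1) shows that no substitute for averaging can produce a single GH barrier in general. Newton polytopes [15] restrict the monomials of a single sum of squares. They do not directly apply to (3), whose terms can cancel one another.

Step 2 of Algorithm 1 follows the idea of facial reduction [2]. Monniaux and Corbineau [12], and Permenter and Parrilo [13], apply such reductions to sums of squares. The former also use the maximal-range property of relative interior solutions, and suggest homogeneous bases for homogeneous problems. The greedy construction of a lexicographic witness resembles the synthesis of ranking functions by Alias et al. [1]. To our knowledge, it has not been shown before that one pass through the g-degrees matches the unrestricted barrier search at the same degrees.

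## 8 Conclusion

For consistent programs with GH specifications, GH polynomials suffice for semialgebraic inductive invariants at no cost in degree, provided that they may be combined lexicographically. For barrier certificates with fixed rates, the same ordering splits synthesis into a sequence of smaller problems. The existing GH algorithm for equations, in contrast, can miss a linear invariant at every template degree.

We have not implemented Algorithm 1. Its numerical behavior remains to be studied, since it depends on exact ranks. It is also open whether a similar splitting exists for nonconvex searches, in which the rates or the Boolean structure of the invariant are unknown.

## Appendix A. Proof of Theorem 3

**Part (1).** Represent affine maps by matrices of order $n+1$. In a suitable basis, the Lie algebra $\mathfrak g$ of $\mathcal G$ consists of real upper triangular matrices, so it is solvable. Refining its derived series gives

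$$0=\mathfrak g_0\subset\mathfrak g_1\subset\dots\subset\mathfrak g_k=\mathfrak g,$$

where each $\mathfrak g_{i-1}$ is an ideal of codimension one in $\mathfrak g_i$. Let $\mathcal G_i$ be the connected subgroup with Lie algebra $\mathfrak g_i$. Suppose that $(\varphi_l)$ is a $\mathcal G_{i-1}$-invariant safe inductive invariant of degree at most $d$. We construct a $\mathcal G_i$-invariant one. The claim then follows by induction.

Choose $A\in\mathfrak g_i\setminus\mathfrak g_{i-1}$. The maps $e^{tA}$ normalize $\mathcal G_{i-1}$ and, together with it, generate $\mathcal G_i$. Since $A$ has real eigenvalues, every polynomial $p$ has a finite expansion

$$p(e^{tA}x)=\sum_{\mu\in\mathbb R,\ j\in\mathbb N}e^{\mu t}t^j\,p_{\mu,j}(x),\qquad\deg p_{\mu,j}\le\deg p.$$

At a fixed state, its sign for large $t$ is the lexicographic sign of the $p_{\mu,j}$, listed in decreasing lexicographic order of $(\mu,j)$. Replace each atom of $\varphi_l$ by the corresponding lexicographic comparison. This gives an assertion $\varphi'_l$ of degree at most $d$. For each state $s$ and all large $t$,

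$$s\models\varphi'_l\iff e^{tA}s\models\varphi_l.$$

The maps $e^{tA}$ preserve initial states, transitions and error states. As in the proof of Theorem 1, it follows that $(\varphi'_l)$ is a safe inductive invariant.

Shifting $t$ shows that $\varphi'_l$ is invariant under each $e^{tA}$. For $g\in\mathcal G_{i-1}$ we have $e^{tA}gs=(e^{tA}ge^{-tA})\,e^{tA}s$, and the factor in parentheses preserves $\varphi_l$. Thus $g$ preserves $\varphi'_l$, which is therefore $\mathcal G_i$-invariant.

**Part (2).** Since $\mathcal G$ is not triangular, the action of its linear parts on $\mathbb R^n$ has an irreducible composition factor $V$ of dimension $k\ge2$. From $V$ we build a representation $E$ and disjoint invariant open sets $U^+,U^-\subseteq E$. The program has one location and no edges. Its initial states are $U^+$ and its error states are $U^-$.

We first note a property of any $\mathcal G$-invariant set $S\subseteq E$ defined by an assertion of degree at most one. Its boundary $\partial S$ is a finite union of faces, of positive codimension, of a hyperplane arrangement. Call an affine hyperplane a *wall* if $\partial S$ contains a nonempty relatively open part of it. There are finitely many walls. The group $\mathcal G$ permutes them and, being connected, preserves each one.

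Let $C$ be a connected component of the complement of the walls. Then $C\cap\partial S$ lies in finitely many affine subspaces of codimension at least two. The set $C\setminus\partial S$ is thus connected and dense in $C$, and it lies wholly inside or wholly outside $S$. It follows that:

> $(\dagger)$ If $S$ contains $U^+$ and avoids $U^-$, then no such $C$ meets both $U^+$ and $U^-$.

*Case A: some positive definite quadratic form on $V$ is preserved by $\mathcal G$ up to scalars.* Use orthonormal coordinates for this form, and put $E=V\oplus V$. Define

$$U^+=\{(a,b)\mid |a|^2>k|b|^2\},\qquad U^-=\{(a,b)\mid |b|^2>k|a|^2\}.$$

The condition $\max_i|a_i|>\max_i|b_i|$ is an assertion of degree one that holds on $U^+$ and fails on $U^-$. On the other hand, $E$ has no one-dimensional quotient, so it has no invariant affine hyperplane. An invariant separator $S$ of degree at most one would have no walls, and $C=E$ would contradict $(\dagger)$.

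*Case B: there is no such form.* Let $E$ be the space of symmetric $k\times k$ matrices, with the action $X\mapsto gXg^\top$, where $g$ denotes the matrix acting on $V$. Let $U^+$ be the positive definite cone and $U^-=-U^+$. Both are defined by conjunctions of sign conditions on leading minors, and the atom $X_{11}>0$ separates them.

Suppose that an invariant separator $S$ of degree at most one exists. Each wall has an equation $\operatorname{tr}(QX)=a$, with $Q\ne0$ symmetric. Its invariance gives $g^\top Qg=\kappa(g)Q$, where $\kappa(g)>0$ by connectedness. The kernel of $Q$ is invariant, so it is zero by irreducibility. Taking determinants gives $\kappa(g)=|\det g|^{2/k}$, which is the same for every wall.

Let $W$ be the span of these matrices $Q$. Every nonzero member of $W$ satisfies the same equation and is therefore nondegenerate. It is not definite, by the assumption of this case. Hence it is indefinite, and $\operatorname{tr}(QX)$ takes both signs on $U^+$.

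Define $\pi:E\to W^*$ by $\pi(X)(Q)=\operatorname{tr}(QX)$. The convex cone $\pi(U^+)$ lies in no closed half-space bounded by a hyperplane through the origin, so it equals $W^*$. The same holds for $\pi(U^-)=-\pi(U^+)$. Each component $C$ is a union of fibers of $\pi$, and thus meets both $U^+$ and $U^-$. This contradicts $(\dagger)$. ∎
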